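\documentclass[reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.7cm]{geometry}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bL}{\mathbf{\Lambda}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}}
\allowdisplaybreaks

\title[Drift estimation in SEM for diffusion processes]{Nonparametric drift estimation in SEM for diffusion processes with and without jumps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study nonparametric estimation of the drift of the exogenous factor in structural equation modeling (SEM) for ergodic jump-diffusions with constant volatility and additive compound Poisson jumps. The data are sampled at high frequency on $[0,T]$, and the factor may have any dimension. Suppose that the factor loads on both blocks of indicators and has a positive Lipschitz jump density. We construct an estimator that converges at a polynomial rate $T^{-\gamma}$ at almost every H\"older drift, where ``almost every'' refers to a random wavelet perturbation of an arbitrary such drift. Suppose instead that the factor has no jumps and the measurement errors are L\'evy--Ornstein--Uhlenbeck processes. Then every estimator has error at least $\exp(-C\sqrt{\log T\log\log T})$ at almost every drift, even under continuous observation. For such errors, the worst-case error over a H\"older ball around an affine drift is at least a negative power of $\log T$, with or without jumps. The exponent $\gamma$ is small and is not claimed to be optimal.
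\end{abstract}

\maketitle

\section{Introduction}

This paper concerns the latent dynamics in structural equation modeling (SEM) for diffusion processes with jumps. The model is that of Kusano and Uchida \cite{KU25}, with additive jumps. The observable process $X=(X_1^\top,X_2^\top)^\top$ is given by
\begin{align}
X_{1,t}=\bL_1\xi_t+\delta_t,\qquad X_{2,t}=\bL_2\eta_t+\varepsilon_t,\qquad
\eta_t=\mathbf{B}_0\eta_t+\mathbf{\Gamma}\xi_t+\zeta_t .
\end{align}
Here $\xi$ is the $k$-dimensional exogenous factor, $\eta$ is the endogenous factor, $\delta$ and $\varepsilon$ are measurement errors, and $\zeta$ is a disturbance. The constant matrices $\bL_1$ and $\bL_2$ have full column rank, and $\mathbf{\Psi}=\mathbb{I}-\mathbf{B}_0$ is invertible. The latent processes $V=(V_1,V_2,V_3,V_4)=(\xi,\delta,\varepsilon,\zeta)$ start from non-random values and satisfy
\begin{align}
dV_{i,t}=a_i(V_{i,t})dt+\bS_idW_{i,t}+dJ_{i,t},\qquad i=1,2,3,4. \label{sde}
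\end{align}
Each $W_i$ is a standard Wiener process. Each $J_i$ is a compensated compound Poisson process with finite L\'evy measure $\nu_i$, which may be zero; compensation only changes $a_i$ by a constant. These eight processes are independent. We observe $(X_{ih_n})_{i=0}^n$, where $h_n\to0$ and $T=nh_n\to\infty$. The aim is to estimate the function $a=a_1$.

SEM for diffusion processes was developed by Kusano and Uchida \cite{KU24}. They extended it to processes with jumps in \cite{KU25} and studied model selection in \cite{KU26}. These papers estimate the loading and volatility matrices. The drift functions remain unknown, and increments that contain jumps are removed by a threshold. The theory thus describes how the latent processes are related, but not how they evolve. For instance, it does not tell whether a factor reverts to one level or to several.

When a jump-diffusion is observed directly, its drift can be estimated at polynomial rates; see Schmisser \cite{S14} and Noguchi and Ogihara \cite{NO26}. Independent observation noise can be removed by local averaging; see Schmisser \cite{S11}. In SEM the errors are themselves diffusions, so averaging does not remove them, and the problem is closer to deconvolution. With Gaussian errors and finite smoothness, deconvolution gives logarithmic rates; see Fan and Truong \cite{FT93} for regression and Lacour \cite{L08} for hidden Markov chains. Gassiat, Le Corff and Leh\'ericy \cite{GLL20} proved identifiability and consistency for hidden chains with an unknown error law. We know of no earlier rates for the nonparametric drift of a diffusion observed through diffusion errors.

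We show that the jumps of the factor change the order of the attainable rate. Assume that the drifts are Lipschitz and dissipative, the matrices $\bS_i$ are invertible, and the jumps have an exponential moment. Below, ``almost every drift'' means almost every random wavelet perturbation of an arbitrary $\beta$-H\"older drift, where $\beta>1$ is not an integer.
\begin{enumerate}
\item[(i)] Suppose that $\mathbf{\Gamma}\ne0$ and that $\nu_1$ has a positive Lipschitz density. Once the scale and the origin of $\xi$ are fixed, a single estimator converges at a polynomial rate at almost every drift (Theorems \ref{upper} and \ref{generic}). It requires no knowledge of the jump density or of the dynamics of the errors.
\item[(ii)] Suppose that $a_2$ and $a_3$ are affine, and that $\xi$ has no jumps or only finitely many jump sizes. Then every estimator is slower than any power of $T$ at almost every drift (Theorem \ref{nojump}).
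\item[(iii)] Suppose that $a_2$ and $a_3$ are affine. Whatever the jumps, the worst-case error over a H\"older ball around an affine drift is at least a negative power of $\log T$ (Theorem \ref{minimax}). Hence (i) cannot hold uniformly in the drift.
\end{enumerate}

The reason for (i) is that a jump moves the unknown state by an observed amount. Several jumps in quick succession therefore probe the drift at several points with known relative positions. From such bursts we build weights that concentrate the factor near a single point, and we then read off the drift around that point. The jump sizes play the role of the instruments in Schennach \cite{Sch07}. Reweighting by a power of a linear form is an idea from Barak, Kelner and Steurer \cite{BKS15}. A gap between typical and worst-case signals is also known in multireference alignment; see Perry et al.\ \cite{PWBRS19}.

The reason for (ii) is that the laws of the whole observed path then form a set of metric entropy only $T^{o(1)}$. We prove this by a chaos expansion of the filter, a tool used by Lototsky, Mikulevicius and Rozovskii \cite{LMR97}. The expansion leads to a finite-dimensional operator model of the kind studied by Hsu, Kakade and Zhang \cite{HKZ12}. Comparing entropies to prove that an inverse problem is unstable follows Mandache \cite{M01}.

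Section \ref{notation} contains the notation and the assumptions. Section \ref{main} constructs the estimator and states the upper and lower bounds. Examples are given in Section \ref{examples}, and proofs in Section \ref{proofs}.

\section{Notation and Assumptions}\label{notation}

Let $L=\log T$. Positive constants $c$ and $C$ do not depend on $n$ and may change from line to line. We write $R(u,v)$ for any quantity bounded by $CuL^C(1+|v|)^C$. For a vector $x$, $x^{(i)}$ is its $i$-th coordinate, and $\mathbf{e}_1$ is the first unit vector. Fix a cube $D=[-r_0,r_0]^k$ of any size, and set
\begin{align*}
\|g\|_D=\int_D|g(x)|dx .
\end{align*}
The symbols $\PP_v$ and $\E_v$ refer to the process $V$ started at $v$. The symbol $\PP^a$ denotes the law of $(X_t)_{t\le T}$ when the drift of $\xi$ is $a$. Let $M$ be the centered L\'evy process with blocks $\bS_iW_i+J_i$, and set $\bL_*=\bL_2\mathbf{\Psi}^{-1}\mathbf{\Gamma}$.

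The following conditions are assumed throughout.
\begin{enumerate}
\item[\textbf{[A1]}] For some $K>0$ and $i=1,2,3,4$, the function $a_i$ is $K$-Lipschitz, $|a_i(0)|\le K$, and $x^\top a_i(x)\le K-|x|^2/K$ for all $x$.
\item[\textbf{[A2]}] Each $\bS_i$ is square and invertible, and $\int e^{c|z|}\nu_i(dz)<\infty$ for some $c>0$.
\item[\textbf{[A3]}] $n^c\le T\le\sqrt n$ for some $c>0$.
\end{enumerate}
They have the following standard consequences.

\begin{lemma}\label{ergodic}
Let $q\ge2$.
\begin{enumerate}
\item[(i)] $V$ has a unique invariant law $\pi_V$, under which its four blocks are independent and have all moments. Moreover, $\sup_t\E|V_t|^q<\infty$, and if $|\phi(v)|\le(1+|v|)^q$, then $|\E_v[\phi(V_t)]-\int\phi\,d\pi_V|\le Ce^{-ct}(1+|v|)^q$.
\item[(ii)] On each compact set, the invariant law $\pi_\xi$ of $\xi$ dominates a positive multiple of Lebesgue measure.
\item[(iii)] $\PP(\sup_{t\le T+1}|\xi_t|>L^2)\le1/T$ for large $T$, uniformly over the drifts that satisfy \textbf{[A1]} with a given $K$.
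\item[(iv)] For $t\le1$, $\E|M_t|^q\le Ct$ and $\E_v[\sup_{s\le t}|V_s-v|^q]\le Ct(1+|v|)^q$.
\end{enumerate}
\end{lemma}

Let $Y$ and $e$ consist of the first $k$ coordinates of $X_1$ and $\delta$, respectively. The upper bounds use the next condition.
\begin{enumerate}
\item[\textbf{[B1]}]
\begin{enumerate}
\item[(a)] The first $k$ rows of $\bL_1$ form the identity matrix, and $e$ has mean zero under $\pi_V$.
\item[(b)] $\mathbf{\Gamma}\neq0$, and $\nu_1(dz)=f(z)dz$ for a positive Lipschitz function $f$.
\end{enumerate}
\end{enumerate}
Part (a) fixes the scale and the origin of the factor, and gives $Y=\xi+e$. The lower bounds use one or both of the following conditions instead.
\begin{enumerate}
\item[\textbf{[C1]}] The functions $a_2$ and $a_3$ are affine.
\item[\textbf{[C2]}] The measure $\nu_1$ is zero or has finite support.
\end{enumerate}

Finally, we make ``almost every drift'' precise, in the spirit of prevalence \cite{HSY92}. Fix a non-integer $\beta>1$. Let $a^0$ be any drift that satisfies \textbf{[A1]} and whose derivatives of order $\lfloor\beta\rfloor$ are H\"older continuous on $\R^k$ with exponent $\beta-\lfloor\beta\rfloor$. Let $\psi$ be the $k$-fold tensor product of a compactly supported orthonormal wavelet of class $C^{\lceil\beta\rceil}$ whose moments of order at most $\lfloor\beta\rfloor$ vanish; see Daubechies \cite{D92}. Let $I_j$ be the set of $m\in\mathbb{Z}^k$ such that $\psi(2^j\cdot-m)$ is supported in $D$. Then $|I_j|\asymp2^{jk}$ for large $j$. Define
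\begin{align}
a^\theta(x)=a^0(x)+\mathbf{e}_1\sum_{j\ge0}\sum_{m\in I_j}2^{-j\beta}\theta_{jm}\psi(2^jx-m). \label{prior}
\end{align}
Under the measure $\Pi$, the $\theta_{jm}$ are independent and uniform on $[-\theta_0,\theta_0]$, where $\theta_0>0$ is arbitrary. The series has H\"older norm $\|\cdot\|_{C^\beta}$ at most $C\theta_0$. In particular, all $a^\theta$ satisfy \textbf{[A1]} with a common $K$.

\section{Main Theorem}\label{main}

First, we pick out the jumps of the factor. Set $w=T^{-1/(40+10k)}$, and choose multiples $\tau_1$ and $\tau_2$ of $h_n$ with
\begin{align*}
\tau_1\asymp w^6,\qquad\tau_2\asymp w^2 .
\end{align*}
This is possible by \textbf{[A3]}. Intervals of length $\tau_1$ are called short, and those of length $\tau_2$ are called long. For a short interval, let $Z$ be the increment of $Y$. Let $\chi=1$ if the increments of $Y$ and $X_2$ both exceed $\tau_1^{1/3}$ in norm, and let $\chi=0$ otherwise. Only $\xi$ enters both $Y$ and $X_2$, which leads to the following lemma.

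\begin{lemma}\label{threshold}
Assume \textbf{[A1]}--\textbf{[A3]} and \textbf{[B1]}, and consider the interval $[0,\tau_1]$. Let $F(z)$ be a measurable function of $z$ and of the paths of $(\delta,\varepsilon,\zeta)$. Suppose that $|F(z)|\le F^*\mathbf{1}_{4D}(z)$, where $F^*$ depends only on these paths. Then
\begin{align*}
\Bigl|\tau_1^{-1}\E_v[\chi F(Z)]-\E_v\int F(z)f(z)dz\Bigr|\le R(w^2,v)\,\E_v[(F^*)^4]^{1/4}.
\end{align*}
\end{lemma}

Divide $4D$ into equal cubes of side $\asymp w^2$, and take the $n'$ consecutive short intervals contained in $[0,T/2]$. For $z$ in a cube $I$, estimate $f(z)$ by
\begin{align*}
\hat f_n(z)=\frac1{n'\tau_1|I|}\sum\chi\mathbf{1}_{\{Z\in I\}},\qquad\tilde f_n(z)=\max\{\hat f_n(z),1/L\},
\end{align*}
where the sum runs over these intervals.

Next, we use bursts of jumps. Let $\cL$ be the set of Borel functions $\ell:\R^k\to\R^k$ with $|\ell|\le\mathbf{1}_{2D}$, and let $\cL^0=\{\ell\in\cL:\int\ell=0\}$. Divide $2D$ into equal cubes of side $\asymp w$. Let $\cL_n$ and $\cL_n^0$ consist of the elements of $\cL$ and $\cL^0$ that are constant on these cubes. Put
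\begin{align*}
A_\ell(x)=\int\ell(s)^\top a(x+s)ds .
\end{align*}
These functions are uniformly Lipschitz for $\ell\in\cL$ and uniformly bounded for $\ell\in\cL^0$. Let $\kappa$ be the mean of $|e|^2$ under $\pi_V$, and define
\begin{gather*}
m_0(\ell)=\int A_\ell^4\,d\pi_\xi,\qquad
m_1(\ell,x)=\int\bigl(|y-x|^2+\kappa\bigr)A_\ell(y)^4\,\pi_\xi(dy),\\
m_2(\ell,g)=\int A_gA_\ell^4\,d\pi_\xi .
\end{gather*}

Take $N_n\asymp T/\tau_2$ consecutive blocks in $[T/2,T]$, with endpoints at observation times. Each block consists of five pairs, and each pair is a short interval followed by a long one. Within a block, let $Y_*$ be the initial value of $Y$. Let $Z_j$ and $\chi_j$ belong to the $j$-th short interval, and let $Z_j'$ be the increment of $Y$ over the $j$-th long interval. Set
\begin{align*}
H_j(\ell)=\frac{\chi_j\mathbf{1}_{4D}(Z_j)}{\tau_1\tilde f_n(Z_j)}\,\ell(Z_1+\dots+Z_j)^\top\frac{Z_j'}{\tau_2},\qquad H(\ell)=\prod_{j=1}^4H_j(\ell).
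\end{align*}
Let $\hat m_0(\ell)$, $\hat m_1(\ell,x)$ and $\hat m_2(\ell,g)$ be the averages over the blocks of
\begin{align}
H(\ell),\qquad|Y_*-x|^2H(\ell)\qquad\text{and}\qquad H(\ell)H_5(g), \label{blockvar}
\end{align}
respectively.

\begin{proposition}\label{moments}
Under \textbf{[A1]}--\textbf{[A3]} and \textbf{[B1]}, with probability tending to one,
\begin{align*}
|\hat m_0(\ell)-m_0(\ell)|+|\hat m_1(\ell,x)-m_1(\ell,x)|+|\hat m_2(\ell,g)-m_2(\ell,g)|\le L^Cw
\end{align*}
for all $\ell\in\cL_n^0$, $x\in D$ and $g\in\cL_n$.
\end{proposition}

We now define the estimator. Let $(\hat\ell,\hat x)$ be a measurable minimizer of $\hat m_1(\ell,x)/\hat m_0(\ell)$ over
\begin{align*}
\bigl\{(\ell,x)\in\cL_n^0\times D:\ \hat m_0(\ell)\ge w^{1/2}\bigr\}.
\end{align*}
Since $\hat m_2$ is linear in $g$, there is a unique step function $\hat b$ on $2D$ such that $\int g^\top\hat b=\hat m_2(\hat\ell,g)/\hat m_0(\hat\ell)$ for all $g\in\cL_n$. Set
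\begin{align*}
\hat a_n(x)=\hat b(x-\hat x),\qquad x\in D,
\end{align*}
and set $\hat a_n=0$ if the feasible set is empty.

Up to the constant $\kappa$, the criterion estimates
\begin{align*}
\sigma^2(\ell,x)=\frac1{m_0(\ell)}\int|y-x|^2A_\ell(y)^4\,\pi_\xi(dy),
\end{align*}
which is the spread of the reweighted factor around $x$. The next condition says that this spread can be made small at a polynomial cost.
\begin{enumerate}
\item[\textbf{[B2]}] There are $\alpha\in(0,1]$ and $C>0$ such that, for every small $t>0$, some $(\ell,x)\in\cL^0\times D$ satisfies $m_0(\ell)\ge t$ and $\sigma^2(\ell,x)\le Ct^\alpha$.
\end{enumerate}

\begin{theorem}\label{upper}
Under \textbf{[A1]}--\textbf{[A3]}, \textbf{[B1]} and \textbf{[B2]}, for every $\gamma<\alpha/\{40(k+4)\}$,
\begin{align*}
T^\gamma\|\hat a_n-a\|_D\overset{p}{\longrightarrow}0 .
\end{align*}
\end{theorem}

\begin{theorem}\label{generic}
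Assume \textbf{[A1]}--\textbf{[A3]} and \textbf{[B1]}. For $\Pi$-almost every $\theta$, the drift $a^\theta$ satisfies \textbf{[B2]} with every $\alpha\in(0,1/(4\beta+k))$. Consequently, under $\PP^{a^\theta}$,
\begin{align*}
T^\gamma\|\hat a_n-a^\theta\|_D\overset{p}{\longrightarrow}0\qquad\text{for every }\gamma<\frac1{40(k+4)(4\beta+k)} .
\end{align*}
\end{theorem}

The estimator does not depend on $\alpha$, $\beta$, $a^0$ or $\Pi$.

Next, we turn to lower bounds. Here all parts of the model other than $a$ are fixed and may be known. An estimator may use the whole path $(X_t)_{t\le T}$.

\begin{theorem}\label{nojump}
Assume \textbf{[A1]}--\textbf{[A3]}, \textbf{[C1]} and \textbf{[C2]}.
\begin{enumerate}
\item[(i)] For large $T$, the drifts $a$ that satisfy \textbf{[A1]} with a given $K$ can be divided into $\mathcal N_T$ classes, where
\begin{align*}
\log\mathcal N_T\le\exp\bigl(C\sqrt{\log T\log\log T}\bigr),
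\end{align*}
so that $\|\PP^a-\PP^{a'}\|_{\rm TV}\le C/T$ whenever $a$ and $a'$ are in the same class.
\item[(ii)] There is $C'>0$ such that, for any sequence of estimators $\tilde a_n$ and for $\Pi$-almost every $\theta$,
\begin{align*}
\PP^{a^\theta}\Bigl(\|\tilde a_n-a^\theta\|_D>\exp\bigl(-C'\sqrt{\log T\log\log T}\bigr)\Bigr)\longrightarrow1 .
\end{align*}
\end{enumerate}
\end{theorem}

The last theorem allows any $\nu_1$ that satisfies \textbf{[A2]}.

\begin{theorem}\label{minimax}
Assume \textbf{[A1]}--\textbf{[A3]} and \textbf{[C1]}, and let $a^0$ be affine. There is $c>0$ such that
\begin{align*}
\liminf_{n\to\infty}\ \inf_{\tilde a_n}\ \sup_{\|a-a^0\|_{C^\beta}\le1}\PP^a\bigl(\|\tilde a_n-a\|_D\ge c(\log T)^{-6\beta}\bigr)\ge\frac12 .
\end{align*}
\end{theorem}

\begin{remark}
These theorems separate polynomial rates from slower ones, but they do not determine the exact rates. The exponent in Theorem \ref{generic} is small, and we make no claim about the accuracy of $\hat a_n$ in finite samples or about its computational cost. The state-dependent jump coefficients allowed in \cite{KU25} are not covered.
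\end{remark}

\section{Examples}\label{examples}

\subsection{Threshold drift}
Let $k=1$. Suppose that $a'$ is Lipschitz on each side of an unknown point $x_*\in D$ and has a jump of size $d_*\ne0$ there. Take a smooth function $\phi$ supported in $[-1,1]$ with $\phi(0)>0$ and $|\phi''|\le1$. For small $r$, the function $\ell(s)=\phi''(s/r)$ belongs to $\cL^0$. Two integrations by parts give
\begin{align*}
A_\ell(x)=r^2\bigl\{d_*\phi\bigl((x_*-x)/r\bigr)+O(r)\bigr\}
\end{align*}
uniformly in $x$. By Lemma \ref{ergodic}, $m_0(\ell)\ge cr^9$ and $\sigma^2(\ell,x_*)\le r^2+Cr^3$. Thus \textbf{[B2]} holds with $\alpha=2/9$. Under \textbf{[B1]}, Theorem \ref{upper} gives a polynomial rate on all of $D$, including the parts where $a$ is smooth.

\subsection{The model simulated by Kusano and Uchida}
The true model in Section 4 of \cite{KU25} has $k=1$, twelve indicators, affine mean-reverting drifts and centered Gaussian jumps. Its factor has drift $a^0(x)=-2(x-1)$ and jumps at rate $3$. The model satisfies \textbf{[A1]}, \textbf{[A2]}, \textbf{[B1]} and \textbf{[C1]}.

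Sample it as in \textbf{[A3]}, and replace $a^0$ by $a^\theta$. Theorem \ref{generic} gives a polynomial rate for almost every $\theta$. Now delete the jumps of the factor, or replace their sizes by $\pm1$, and change nothing else. By Theorem \ref{nojump}, any estimator attains a polynomial rate only on a null set of $\theta$. At $a^0$ itself, $A_\ell$ is constant for all $\ell\in\cL^0$, so \textbf{[B2]} fails. This agrees with Theorem \ref{minimax}.

\section{Proofs}\label{proofs}

Throughout this section, $n$ is sufficiently large.

\begin{proof}[\textbf{Proof of Lemma \ref{ergodic}}]
Let $\mathcal G$ be the generator of $V$. By \textbf{[A1]} and \textbf{[A2]}, the functions $\phi(v)=(1+|v|^2)^{q/2}$ and $\phi(v)=\exp\{c_0(1+|v|^2)^{1/2}\}$, with $c_0$ small, satisfy $\mathcal G\phi\le C-c\phi$. The first gives the moment bounds in (i). By optional stopping, the second bounds the probability in (iii) by $CTe^{-c_0L^2}$.

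Restrict to the event that no jump occurs up to time one. This shows that the transition kernel dominates a positive multiple of that of a diffusion with Lipschitz drift and constant invertible diffusion matrix. The latter has a density that is bounded below on compact sets. By Harris' theorem \cite{HM11}, a Lyapunov inequality and a minorization on the sublevel sets of $\phi$ imply a unique invariant law and exponential convergence in the $\phi$-weighted norm. This gives (i), and the same minorization gives (ii). Part (iv) follows from Kunita's moment inequality and Gronwall's lemma.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{threshold}}]
Let $V^c$ be $V_{\tau_1}-v$ minus the sum of the jumps of $V$ on $[0,\tau_1]$. Let $E$ be the event that $V$ has at least two jumps, or that $V^c$ contributes more than $\tau_1^{1/3}$ to the increment of $Y$ or of $X_2$. Since $\E_v|V^c|^{12}=R(\tau_1^6,v)$, we have $\PP_v(E)=R(\tau_1^2,v)$.

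Let $E_1$ be the event that $\xi$ has exactly one jump, and call its size $z$. A jump of $\delta$ does not move $X_2$, and a jump of $\varepsilon$ or $\zeta$ does not move $Y$. Hence $\chi=0$ outside $E\cup E_1$. On $E_1\setminus E$, we have $\chi F(Z)=F(Z)$ unless $z$ lies in a fixed bounded set and $\min\{|z|,|\bL_*z|\}\le2\tau_1^{1/3}$. Since $\bL_*\ne0$, these $z$ have $\nu_1$-measure $O(\tau_1^{1/3})$. The process $J_1$ is independent of $F^*$. Using H\"older's inequality on $E$, we obtain
\begin{align*}
\tau_1^{-1}\E_v\bigl|(\chi-\mathbf{1}_{E_1})F(Z)\bigr|\le\bigl\{\tau_1^{-1}\PP_v(E)^{3/4}+C\tau_1^{1/3}\bigr\}\E_v[(F^*)^4]^{1/4}.
\end{align*}
The factor in braces is $R(w^2,v)$.

Now condition on $E_1$, on the jump time, on $W_1$ and on $(\delta,\varepsilon,\zeta)$. Then $z$ has density proportional to $f$, and $Z=z+r(z)$. By Gronwall's lemma, the random function $r$ is $C\tau_1$-Lipschitz, and $\E_v[|r(0)|^2\mid E_1]=R(\tau_1,v)$. The map $z\mapsto z+r(z)$ is therefore bi-Lipschitz with Jacobian $1+O(\tau_1)$. If its value lies in $4D$, then $|r(z)|\le2|r(0)|+C\tau_1$. Since $f$ is bounded and Lipschitz, a change of variables gives
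\begin{align*}
\Bigl|\int F(z+r(z))f(z)dz-\int F(z)f(z)dz\Bigr|\le CF^*(|r(0)|+\tau_1).
\end{align*}
Take expectations, and use the Cauchy--Schwarz inequality and $\PP_v(E_1)=\tau_1\nu_1(\R^k)(1+O(\tau_1))$.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{moments}}]
\emph{Step 1: the jump density.} Apply Lemma \ref{threshold} to sums of indicators of cubes, with arbitrary signs. This gives
\begin{align*}
\sum_I\Bigl|\tau_1^{-1}\E_v[\chi\mathbf{1}_{\{Z\in I\}}]-\int_If\Bigr|=R(w^2,v).
\end{align*}
For each of the $O(w^{-2k})$ cubes, the martingale part of $\int_I\hat f_n$ has second moment at most $L^C/T$. Also, $f$ varies by $O(w^2)$ on each cube. Hence $\E\int_{4D}|\hat f_n-f|\le L^Cw^2$. Since $f\ge1/L$ on $4D$, with probability tending to one we have
\begin{align}
\int_{4D}|f/\tilde f_n-1|\le L^Cw^2,\qquad1/\tilde f_n\le L. \label{pilot}
\end{align}
This event is determined at time $T/2$. We work on it, and treat $\tilde f_n$ as fixed when we apply the Markov property at later times. All the bounds below are uniform in $s\in2D$ and in $\ell,g\in\cL$.

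\emph{Step 2: a long interval.} Let $\iota s=(s,0,0,0)$, and write $v_1$ for the $\xi$-component of $v$. Let $\bar a(v)$ be the drift of $e$, and let $M^Y$ be the martingale part of $Y$. For a Borel function $G(v,s)$, define
\begin{align*}
\cA G(v,s)=\tau_2^{-1}\E_{v+\iota s}\bigl[(Y_{\tau_2}-Y_0)\,G(V_{\tau_2}-\iota s,s)\bigr].
\end{align*}
We say that $G$ has \emph{leading part} $\phi$ if
\begin{align*}
G(v,s)=\phi(v)+\phi_1(v)+G_1(v,s),
\end{align*}
where $\phi=R(1,v)$, $\phi_1=R(w,v)$, $G_1=R(w^2,v)$, and $|\phi(v)-\phi(v')|\le|v-v'|\{R(1,v)+R(1,v')\}$. It is important that $\phi_1$ does not depend on $s$. We claim that in this case
\begin{align}
\cA G(v,s)=a(v_1+s)\phi(v)+b(v)+R(w,v), \label{long}
\end{align}
where $b(v)=R(1,v)$ does not depend on $s$.

Put $\cD\phi(v)=\tau_2^{-1}\E[M^Y_{\tau_2}\phi(v+M_{\tau_2})]$. Since $M$ is centered, the Lipschitz bound and Lemma \ref{ergodic}(iv) give $\cD\phi=R(1,v)$. Separating the drift from the martingale in \eqref{sde}, we obtain from the same bounds
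\begin{align}
\cA\phi(v,s)=\cD\phi(v)+\{a(v_1+s)+\bar a(v)\}\phi(v)+R(w,v). \label{smooth}
\end{align}
The Cauchy--Schwarz inequality gives $\cA G_1=R(w,v)$ and $\cD\phi_1=R(1,v)$.

It remains to compare $\cA\phi_1$ with $\cD\phi_1$. They are $\tau_2^{-1}$ times the expectations of one function $F$ under two laws. The first is the law $P$ of $V_{\tau_2}$, and the second is the law $P_0$ of $v+\iota s+M_{\tau_2}$. Under either law, $F$ has second moment $R(\tau_2w^2,v)$. By Girsanov's theorem, the Kullback--Leibler divergence is ${\rm KL}(P,P_0)=R(\tau_2,v)$. It dominates the squared Hellinger distance, so
\begin{align*}
\Bigl|\int F\,d(P-P_0)\Bigr|^2\le2\,{\rm KL}(P,P_0)\int|F|^2d(P+P_0)=R(\tau_2^2w^2,v).
\end{align*}
Thus $\cA\phi_1=\cD\phi_1+R(w,v)$. This proves \eqref{long} with $b=\bar a\phi+\cD\phi+\cD\phi_1$.

\emph{Step 3: a pair of intervals.} Let $Z$ and $\chi$ belong to $[0,\tau_1]$, and define
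\begin{align*}
\cT_\ell G(v,s)=\E_{v+\iota s}\Bigl[\frac{\chi}{\tau_1\tilde f_n(Z)}\,\ell(s+Z)^\top\cA G(\tilde V,s+Z)\Bigr],\qquad\tilde V=V_{\tau_1}-\iota(s+Z).
\end{align*}
The $\xi$-component of $\tilde V$ is $v_1-(e_{\tau_1}-e_0)$. Hence $\tilde V$ is a function of $v$ and $(\delta,\varepsilon,\zeta)$, its law does not depend on $s$, and $\E|\tilde V-v|^2=R(\tau_1,v)$.

Let $G$ have leading part $\phi$. Then $\cA G=R(1,v)$ by \eqref{long}. Lemma \ref{threshold} and \eqref{pilot} give
\begin{align*}
\cT_\ell G(v,s)=\E\int\ell(s')^\top\cA G(\tilde V,s')ds'+R(w^2,v).
\end{align*}
The first term does not depend on $s$. If $\int\ell=0$, the function $b$ in \eqref{long} drops out, and this term equals $A_\ell(v_1)\phi(v)+R(w,v)$. Therefore $\cT_\ell G$ has leading part $A_\ell(v_1)\phi(v)$. In the same way, \eqref{smooth} and $\cD1=0$ show that $\cT_g1$ has leading part $A_g(v_1)+\bar a(v)^\top\int g$ for every $g\in\cL$.

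Suppose that a block starts from the state $v$. By the Markov property, the conditional means of $H(\ell)$ and $H(\ell)H_5(g)$ are $\cT_\ell^41(v,0)$ and $\cT_\ell^4\cT_g1(v,0)$. Up to $R(w,v)$, the conditional means of the variables \eqref{blockvar} are thus
\begin{align}
A_\ell(v_1)^4,\qquad|Y_*-x|^2A_\ell(v_1)^4,\qquad A_\ell(v_1)^4\Bigl\{A_g(v_1)+\bar a(v)^\top\!\int g\Bigr\}. \label{condmean}
\end{align}
Under $\pi_V$, both $e$ and $\bar a$ are independent of $\xi$. They have mean zero, by \textbf{[B1]} and by stationarity, respectively. So the functions \eqref{condmean} have means $m_0$, $m_1$ and $m_2$.

\emph{Step 4: averaging.} Expand each occurrence of $\ell$ and $g$ in indicators of cubes times unit vectors, and expand $|Y_*-x|^2$ in powers of $x$. Each expression in \eqref{blockvar} and \eqref{condmean} becomes a combination, with bounded coefficients, of $O(w^{-5k})$ terms that do not involve $(\ell,x,g)$.

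Apply Lemma \ref{ergodic}(iv) and Lemma \ref{threshold} to the pairs one after another, starting from the last. They show that each term from \eqref{blockvar} has second moment at most $L^C(\tau_1\tau_2)^{-5}$. After its conditional mean is subtracted, it forms a martingale difference sequence over the blocks. The expected supremum of the martingale parts of $\hat m_0$, $\hat m_1$ and $\hat m_2$ is therefore at most
\begin{align*}
L^Cw^{-5k}(\tau_1\tau_2)^{-5/2}N_n^{-1/2}\le L^Cw^{-5k-19}T^{-1/2}=L^Cw .
\end{align*}
By Lemma \ref{ergodic}(i), the average of each term from \eqref{condmean} differs from its $\pi_V$-mean by $O(T^{-1/2})$ in root mean square. The average of the remainders $R(w,v)$ has expected supremum at most $L^Cw$. Markov's inequality completes the proof.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{upper}}]
Work on the event in Proposition \ref{moments}. Take $(\ell,x)$ from \textbf{[B2]} with $t=2w^{1/2}$, and let $\ell'\in\cL_n^0$ be obtained by averaging $\ell$ over the cubes. Since $a$ is Lipschitz, $|A_{\ell'}-A_\ell|\le Cw$. Hence $m_0$ and $m_1$ change by $O(w)$. It follows that $(\ell',x)$ is feasible and that $\sigma^2(\ell',x)\le Cw^{\alpha/2}$.

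For every feasible pair, $m_0>0$ and
\begin{align}
\Bigl|\frac{\hat m_i}{\hat m_0}-\frac{m_i}{m_0}\Bigr|\le L^Cw^{1/2}\Bigl(1+\Bigl|\frac{m_i}{m_0}\Bigr|\Bigr),\qquad i=1,2. \label{ratio}
\end{align}We have $m_1/m_0=\sigma^2+\kappa$, and $\kappa$ is the same for all pairs. Comparing $(\hat\ell,\hat x)$ with $(\ell',x)$ therefore gives $\sigma^2(\hat\ell,\hat x)\le L^Cw^{\alpha/2}$.

Since $A_g$ is Lipschitz, $|m_2(\hat\ell,g)/m_0(\hat\ell)-A_g(\hat x)|\le C\sigma(\hat\ell,\hat x)$. Together with \eqref{ratio}, this yields
\begin{align*}
\sup_{g\in\cL_n}\int g(s)^\top\{\hat b(s)-a(\hat x+s)\}ds\le L^Cw^{\alpha/4}.
\end{align*}
The left-hand side is within $Cw$ of $\int_{2D}|\hat b(s)-a(\hat x+s)|ds$. Finally, $D-\hat x\subset2D$ and $w^{\alpha/4}=T^{-\alpha/\{40(k+4)\}}$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{generic}}]
Let $a=a^\theta$, and set
\begin{align*}
\ell_j(s)=\mathbf{e}_1\sum_{m\in I_j}\theta_{jm}\psi(2^js-m),\qquad G_j=2^{j\beta}A_{\ell_j}.
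\end{align*}
Then $c\ell_j\in\cL^0$ for some $c$ that does not depend on $j$. The function $\Phi(y)=\int\psi(s)\psi(s+y)ds$ is Lipschitz and compactly supported, and $\Phi(0)=1$. Separating level $j$ from the rest of \eqref{prior}, we get
\begin{align*}
G_j(x)=2^{-jk}\Bigl\{\sum_m\theta_{jm}q_m(x)+\sum_{m,m'}\theta_{jm}\theta_{jm'}\Phi(2^jx+m-m')\Bigr\}.
\end{align*}
Here $q_m(x)$ depends only on $a^0$ and the other levels. The H\"older condition and the vanishing moments of $\psi$ give $|q_m(x)|\le C$. Hence $|G_j|\le C$, and changing one $\theta_{jm}$ changes $G_j(x)$ by at most $C2^{-jk}$.

Given the other levels, $G_j(x)$ has mean $c_j\Phi(2^jx)$, where $c_j=\theta_0^22^{-jk}|I_j|/3\asymp1$. McDiarmid's inequality \cite{McD89} states that a function of independent variables with differences bounded by $d_i$ deviates from its mean by more than $t$ with probability at most $2\exp(-2t^2/\sum d_i^2)$. It gives
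\begin{align*}
\Pi\bigl(|G_j(x)-c_j\Phi(2^jx)|>j2^{-jk/2}\bigr)\le2e^{-cj^2}.
\end{align*}
The difference is $C2^{j\beta}$-Lipschitz in $x$. Apply the bound on a net of $\{|x|\le2^j\}$ with mesh $2^{-j(\beta+k)}$, which has at most $e^{Cj}$ points. By the Borel--Cantelli lemma, for almost every $\theta$ and all large $j$,
\begin{align*}
\sup_{|x|\le2^j}|G_j(x)-c_j\Phi(2^jx)|\le2j2^{-jk/2}.
\end{align*}

Fix such a $\theta$. Then $G_j\ge c$ on a ball of radius $c2^{-j}$ around the origin, so Lemma \ref{ergodic}(ii) gives $\int G_j^4d\pi_\xi\ge c2^{-jk}$. Since $\Phi$ has compact support and $\pi_\xi$ has all moments,
\begin{align*}
\int|x|^2G_j^4\,d\pi_\xi\le C2^{-2j}\int G_j^4\,d\pi_\xi+Cj^42^{-2jk}.
\end{align*}
Therefore $m_0(c\ell_j)\ge c2^{-j(4\beta+k)}$ and $\sigma^2(c\ell_j,0)\le Cj^42^{-j}$. Given $t$, choose the largest $j$ for which the lower bound on $m_0$ is at least $t$. This proves \textbf{[B2]}, and Theorem \ref{upper} gives the rate.
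\end{proof}

From now on, we assume \textbf{[C1]}. We first reduce the model to a filtering problem on a torus. Write the equation for $u=(\delta,\varepsilon)$ as
\begin{align*}
du=(u_*-\mathbf{G}u)dt+\bS\,dW'+dJ'.
\end{align*}
Set $\bL=(\bL_1^\top,\bL_*^\top)^\top$ and $X'=\bL\xi+u$, so that $X$ is a function of $(X',\zeta)$. Define
\begin{gather*}
\mu_a(x)=\bigl(\bS_1^{-1}a(x),\,\bS^{-1}\mathbf{G}\bL x\bigr),\qquad
B_t=(B_{1,t},B_{2,t})=(W_{1,t},W'_t)+\int_0^t\mu_a(\xi_s)ds,\\
O=\bL\bS_1B_1+\bS B_2 .
\end{gather*}
Then
\begin{align*}
\xi=\xi_0+\bS_1B_1+J_1,\qquad dX'=(u_*-\mathbf{G}X')dt+dO+\bL\,dJ_1+dJ'.
\end{align*}
Thus $X$ is a function of $(O,J_1)$ and of the independent pair $(J',\zeta)$. Neither this function nor the law of that pair depends on $a$. It is therefore enough to compare the laws of $(O,J_1)$.

Let $\Q$ be the measure under which $B$ is a standard Wiener process independent of $J_1$. Gaussian regression gives
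\begin{align}
\xi=\xi_0+U+\mathbf{A}O+J_1,\qquad B=\mathbf{A}_1O+\mathbf{A}_2U, \label{hidden}
\end{align}
with constant matrices, where $U$ is a $k$-dimensional Brownian motion independent of $(O,J_1)$. The covariance of $U$ is positive definite. Indeed, $\bS$ and $\bS_1$ are invertible, so no nonzero linear function of $\bS_1B_1$ is a linear function of $O$.

Let $\mathbb{T}=(\R/4L^2\mathbb{Z})^k$, and let $\mu$ be a Lipschitz function on $\mathbb{T}$ with as many coordinates as $B$. Fix a step $\tau\in[T^{-1/2},1]$, and set $N=\lceil T/\tau\rceil\le T^2$. Let $y_1,\dots,y_N$ be the increment paths of $(O,J_1)$ over the steps. They are independent and identically distributed under $\Q$. Let $\mathcal E(x)$ be the stochastic exponential of $\int\mu(\xi)^\top dB$ at time $\tau$, when $\xi$ starts from $x$. On the signed measures on $\mathbb{T}$, with the total variation norm, define operators $\cK_y$ by
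\begin{align}
\int g\,d(\cK_y\rho)=\int\E_\Q\bigl[\mathcal E(x)\,g(x+\xi_\tau-\xi_0)\bigm|y_1=y\bigr]\rho(dx). \label{kernel}
\end{align}
When $B$ has drift $\mu(\xi)$, Girsanov's theorem shows that $(y_1,\dots,y_N)$ has $\Q$-density
\begin{align*}
p_\mu=(\cK_{y_N}\cdots\cK_{y_1}\rho_0)(\mathbb{T}),
\end{align*}
where $\rho_0$ is the point mass at $\xi_0$.

We say that $\mu$ \emph{represents} $a$ if $|\mu(x)-\mu_a(x)|\le T^{-2}$ for $|x|\le L^2$. In that case, up to the exit time from this ball, the laws of $(B,J_1)$ under the two drifts have Kullback--Leibler divergence at most $T^{-3}$. Suppose that $\mu$ and $\mu'$ represent $a$ and $a'$. Pinsker's inequality and Lemma \ref{ergodic}(iii) then give
\begin{align}
\|\PP^a-\PP^{a'}\|_{\rm TV}\le\E_\Q|p_\mu-p_{\mu'}|+C/T. \label{reduce}
\end{align}

For a family of operators, set $[\cK]=\sup_{\|\rho\|\le1}\E_\Q\|\cK_{y_1}\rho\|$. Since $\mathcal E(x)$ is positive with mean one, $[\cK]\le1$.

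\begin{lemma}\label{telescope}
Let $p'$ be defined like $p_\mu$, with $\cK'$ in place of $\cK$. If $[\cK-\cK']\le CT^{-4}$, then $\E_\Q|p_\mu-p'|\le CT^{-2}$. It suffices that $\cK'$ is defined, and that the bound holds, on a $\cK'$-invariant subspace containing $\rho_0$. The same is true if the operators vary from step to step.
\end{lemma}

\begin{proof}
The difference of the two products is
\begin{align*}
\sum_{i=1}^N\cK_{y_N}\cdots\cK_{y_{i+1}}(\cK_{y_i}-\cK'_{y_i})\cK'_{y_{i-1}}\cdots\cK'_{y_1}\rho_0 .
\end{align*}
Integrate the norm of each term over $y_N,\dots,y_1$ in turn. The total is at most $NCT^{-4}(1+CT^{-4})^N$.
\end{proof}

The next lemma is the main step. It expands the filter into short products, each of which passes through a space of low frequencies. Let $\varphi_s$ be the density of $U_s$. Convolution kernels on $\R^k$ act on $\mathbb{T}$ by periodization.

\begin{lemma}\label{words}
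Suppose that the supremum and the Lipschitz constant of $\mu$ are at most $\bar\mu=C_0L^2$, where $C_0$ is fixed. Let $\tau$ and an integer $m$ satisfy
\begin{align*}
\bar\mu\sqrt\tau\le1/2,\qquad(\bar\mu\sqrt\tau)^m\le T^{-4},\qquad m\le7L,
\end{align*}
and set $\omega=L^3\tau^{-1/2}$. Then $[\cK-\cK']\le CT^{-4}$ for a family $\cK'$ of the following form. Outside a set $\mathcal Y$, $\cK'_y=0$. For $y\in\mathcal Y$, $\cK'_y$ is a sum of at most $e^{CL^2}$ products
\begin{align}
\cC_r\,\mu^{(j_r)}\,\cC_{r-1}\cdots\cC_1\,\mu^{(j_1)}\,\cC_0,\qquad0\le r\le m, \label{word}
\end{align}
in which $\mu^{(j)}$ acts by multiplication and each $\cC_q=\cC_q(y)$ is a convolution of norm at most $2$. Moreover:
\begin{enumerate}
\item[(a)] The set $\mathcal Y$, the list of indices and the convolutions do not depend on $\mu$.
\item[(b)] In each product, one convolution, called the low-pass factor, has as its kernel a real trigonometric polynomial with frequencies $|p|\le\omega$.
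\item[(c)] Every other convolution is the identity or has a kernel
\begin{align}
\{b_0+b_1^\top(x-z_0-z_1)\}\,\varphi_s(x-z_0-z_1). \label{gauss}
\end{align}
Here $|b_0|+|b_1|\le C$, $T^{-11}\le s\le1$, $|z_1|\le CL^2\sqrt s$, and $z_0$ is a sum of at most $L^2$ points of the support of $\nu_1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $\|\cdot\|_2$ for the norm of $L^2(\Q)$. Replacing $\mathcal E(x)$ in \eqref{kernel} by another variable $\mathcal E'(x)$ changes $\cK$ by at most $\sup_x\E_\Q|\mathcal E(x)-\mathcal E'(x)|$ in the norm $[\,\cdot\,]$.

We have $\mathcal E(x)=\sum_{r\ge0}F_r(\tau)$, where $F_0=1$ and $F_r(t)=\int_0^tF_{r-1}\,\mu(\xi)^\top dB$. By the It\^o isometry, $\|F_r(t)\|_2\le(\bar\mu\sqrt\tau)^r$ for $t\le\tau$. Hence the terms with $r>m$ contribute at most $T^{-4}$.

Put $n_0=\lceil T^{10}\rceil$, $h=\tau/n_0$ and $t_i=ih$. Define $F_0'=1$ and
\begin{align*}
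F'_r(t_l)=\sum_{i<l}F'_{r-1}(t_i)\,\mu(\xi_{t_i})^\top(B_{t_{i+1}}-B_{t_i}).
\end{align*}
Under $\Q$, $\xi$ has independent increments. So for $t\in[t_i,t_{i+1}]$,
\begin{align*}
\|F_{r-1}(t)\mu(\xi_t)-F_{r-1}(t_i)\mu(\xi_{t_i})\|_2\le C\bar\mu^2\sqrt h .
\end{align*}
It follows that $d_r=\max_l\|F_r(t_l)-F'_r(t_l)\|_2$ satisfies $d_r\le d_{r-1}/2+C\bar\mu^2\sqrt h$. Thus $\sum_{r\le m}F'_r(\tau)$ is within $CT^{-4}$ of $\mathcal E(x)$ in $L^2(\Q)$, and its norm is at most $2$.

Let $\mathcal Y$ be the set on which $J_1$ has at most $L^2$ jumps and $|O_{t_l}-O_{t_i}|\le L^2\sqrt{t_l-t_i}$ for all $i<l$. Poisson and Gaussian tail bounds give $\Q(\mathcal Y^c)\le T^{-8}$. By the Cauchy--Schwarz inequality, we may use $\mathcal E'=\mathbf{1}_{\mathcal Y}\sum_{r\le m}F'_r(\tau)$ at a total cost of $CT^{-4}$.

On $\mathcal Y$, the variable $\mathcal E'$ is a sum of at most $(Cn_0)^m\le e^{CL^2}$ products
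\begin{align*}
\prod_{q=1}^r\mu^{(j_q)}(\xi_{t_{i_q}})\bigl(B_{t_{i_q+1}}-B_{t_{i_q}}\bigr)^{(j_q)},\qquad0\le i_1<\dots<i_r<n_0 .
\end{align*}
The times $t_{i_q}$ cut $[0,\tau]$ into $r+1$ gaps, and the increments of $U$ in different gaps are independent given $y$. So each product gives an operator \eqref{word}, with one convolution for each gap.

Consider a gap of length $s$. Write the increment of $\mathbf{A}O+J_1$ over it as $z_0+z_1$, where $z_0$ is the sum of the jumps. The first gap has the kernel $\varphi_s(x-z_0-z_1)$, or gives the identity if $s=0$. For the gap that starts at $t_{i_q}$, \eqref{hidden} and the mean of a Brownian bridge give the kernel
\begin{align*}
\Bigl\{\mathbf{A}_1(O_{t_{i_q+1}}-O_{t_{i_q}})+\frac hs\mathbf{A}_2(x-z_0-z_1)\Bigr\}^{(j_q)}\varphi_s(x-z_0-z_1).
\end{align*}
On $\mathcal Y$, these kernels have the form \eqref{gauss} and have $L^1$ norm at most one.

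The longest gap has length $s\ge\tau/(m+1)$, so $s\omega^2\ge cL^5$. The Fourier transform of its kernel is bounded by $C(1+|p|)e^{-cs|p|^2}$. The sum of this bound over the frequencies of $\mathbb{T}$ with $|p|>\omega$ is at most $e^{-L^3}$. Delete these frequencies. The sum of all the products then changes by at most $e^{CL^2}\bar\mu^me^{-L^3}\le T^{-4}$ in operator norm.
\end{proof}

In the last two proofs, $\varsigma$ is the $4L^2$-periodic, $3$-Lipschitz function that equals $t$ for $|t|\le3L^2/2$ and is linear on the rest of a period.

\begin{proof}[\textbf{Proof of Theorem \ref{nojump}}]
(i) Represent $a$ by $\mu(x)=\mu_a(\varsigma(x^{(1)}),\dots,\varsigma(x^{(k)}))$. Put $\lambda=\sqrt{L\log L}$, $\tau=e^{-\lambda}$ and $m=\lceil12L/\lambda\rceil$. Since $\bar\mu\sqrt\tau\le\tau^{1/3}$, Lemma \ref{words} applies uniformly in $a$.

First, we approximate all the kernels \eqref{gauss} from one space of dimension at most $L^C$. Choose the integer $j$ with $4^{-j-1}<s\le4^{-j}$. Outside the ball $\{|x-z_0|\le L^32^{-j}\}$, the kernel has mass at most $e^{-cL^6}$. Inside it, the exponent in $\varphi_s$ is a quadratic polynomial bounded by $CL^6$. Replace the exponential by its Taylor polynomial of degree $\lceil L^7\rceil$, which causes an error of at most $e^{-L^7}$. The kernel is thus within $e^{-L^3}$, in $L^1$ norm, of a polynomial of degree at most $3L^7$ times the indicator of the ball.

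There are $O(L)$ possible values of $j$. By \textbf{[C2]}, there are at most $L^C$ possible values of $z_0$; this is the only use of that condition. So the approximations span a space of dimension at most $L^C$. Inserting them in $\cK'$ gives a family $\cK''$ with $[\cK-\cK'']\le CT^{-4}$.

Expand each low-pass factor in convolutions with single sines and cosines. There are at most $(CL^2\omega)^k$ of these, and each has rank at most two. Expand the other factors in a fixed basis of the space above, together with the identity. This gives
\begin{align*}
\cK''_y=\sum_{i=1}^{d_0}c_i(y)\,\mathcal H_i(\mu),\qquad d_0\le(m+1)^2(CL^2\omega)^kL^{Cm}\le e^{C\lambda}.
\end{align*}
The functions $c_i$ are bounded and do not depend on $\mu$. Every $\mathcal H_i(\mu)$ has rank at most two. Let $\mathcal S_\mu$ be the span of $\rho_0$ and the ranges of the $\mathcal H_i(\mu)$. This space is $\cK''$-invariant and has dimension at most $d=2d_0+1$.

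By Auerbach's lemma, a finite-dimensional normed space has a basis of unit vectors whose coordinate functionals have norm one. Choose such a basis $(g_i)$ of the span of the $c_i$ in $L^1(\Q)$, independently of $\mu$. Choose such a basis $(\rho_j)_{j\ge1}$ of $\mathcal S_\mu$. Then
\begin{align*}
\cK''_y\rho_j=\sum_{i,l}t_{ijl}\,g_i(y)\rho_l,\qquad|t_{ijl}|\le[\cK'']\le2 .
\end{align*}
The function $(\cK''_{y_N}\cdots\cK''_{y_1}\rho_0)(\mathbb{T})$ depends on $\mu$ only through the $t_{ijl}$, the coordinates of $\rho_0$ and the masses $\rho_j(\mathbb{T})$. These are at most $d^3+2d$ numbers in $[-2,2]$.

Round them to multiples of $T^{-4}d^{-3}$. On $\mathcal S_\mu$, this changes the family of operators, the initial vector and the mass functional by at most $T^{-4}$ each. By Lemma \ref{telescope}, the function built from the rounded numbers is within $CT^{-2}$ of $p_\mu$ in $L^1(\Q)$. Put two drifts in the same class if they give the same dimension and the same rounded numbers. Then \eqref{reduce} gives the bound on the total variation distance, and
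\begin{align*}
\log\mathcal N_T\le Cd^3\log(Td)\le e^{C\lambda}.
\end{align*}

(ii) By orthogonality,
\begin{align*}
\theta_{jm}=2^{j(\beta+k)}\int_D(a^\theta-a^0)^{(1)}(x)\,\psi(2^jx-m)dx .
\end{align*}
For a fixed function $g$, the inequality $\|g-a^\theta\|_D\le r$ therefore confines each $\theta_{jm}$ to an interval of length $C2^{j(\beta+k)}r$. For small $r$, choose the largest $j$ for which this length is at most $\theta_0$. We obtain
\begin{align}
\sup_g\Pi\bigl(\|g-a^\theta\|_D\le r\bigr)\le2^{-|I_j|}\le\exp\bigl(-cr^{-k/(\beta+k)}\bigr). \label{smallball}
\end{align}

Set $r=e^{-C'\lambda}$, and let $\Theta_n$ be the set of $\theta$ with $\PP^{a^\theta}(\|\tilde a_n-a^\theta\|_D\le r)\ge T^{-1/2}$. Choose one law $P_i$ from each class in (i). Every $\theta\in\Theta_n$ satisfies
\begin{align*}
\sum_{i=1}^{\mathcal N_T}P_i\bigl(\|\tilde a_n-a^\theta\|_D\le r\bigr)\ge\tfrac12T^{-1/2}.
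\end{align*}
Integrate with respect to $\Pi$, and use Fubini's theorem and \eqref{smallball}. For large $C'$, this gives
\begin{align*}
\Pi(\Theta_n)\le2T^{1/2}\mathcal N_T\exp\bigl(-cr^{-k/(\beta+k)}\bigr)\le\exp(-e^\lambda).
\end{align*}
The right-hand side is summable in $n$ by \textbf{[A3]}. The Borel--Cantelli lemma completes the proof.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{minimax}}]
Choose $p_*\asymp L^6$ so that $\sin(p_*t)$ is $4L^2$-periodic, and set
\begin{align*}
a^\pm(x)=a^0(x)\pm c_0p_*^{-\beta}\sin(p_*x^{(1)})\,\mathbf{e}_1 .
\end{align*}
For small $c_0$, we have $\|a^\pm-a^0\|_{C^\beta}\le1$ and $\|a^+-a^-\|_D\ge cL^{-6\beta}$. By the usual two-point argument, it is enough to show that $\|\PP^{a^+}-\PP^{a^-}\|_{\rm TV}\to0$.

Convolve $\varsigma$ with the standard normal density, and delete the frequencies above $L$. The result $\tilde\varsigma$ is a trigonometric polynomial with $|\tilde\varsigma|\le CL^2$ and $|\tilde\varsigma'|\le C$. Gaussian tail bounds give $|\tilde\varsigma(t)-t|\le T^{-3}$ for $|t|\le L^2$. Define
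\begin{align*}
\mu_0(x)=\mu_{a^0}\bigl(\tilde\varsigma(x^{(1)}),\dots,\tilde\varsigma(x^{(k)})\bigr),\qquad\mu_1=\mu_{a^+}-\mu_{a^0}.
\end{align*}
Then $\mu_0\pm\mu_1$ represents $a^\pm$. Since $\mu_{a^0}$ is affine, $\mu_0$ has frequencies $|p|\le L$. The only frequencies of $\mu_1$ are $\pm p_*\mathbf{e}_1$.

Take $\tau=(2\bar\mu)^{-2}$ and $m=\lceil6L\rceil$ in Lemma \ref{words}. Then $\omega\asymp L^5$, so
\begin{align}
p_*>2\omega+2mL. \label{gap}
\end{align}
In the first step only, replace $\mu_0\pm\mu_1$ by $\mu_0$. By Girsanov's theorem and Pinsker's inequality, this changes $p_{\mu_0\pm\mu_1}$ by $O(p_*^{-\beta})$ in $L^1(\Q)$. Then replace each operator by its expansion from Lemma \ref{words}, and call the resulting functions $p^\pm$. By Lemma \ref{telescope}, $\E_\Q|p_{\mu_0\pm\mu_1}-p^\pm|\to0$.

We claim that $p^+=p^-$. Expand these functions multilinearly in $\mu_0$ and $\mu_1$. Each term is the total mass of a product of $N$ operators of type \eqref{word}, applied to $\rho_0$. Cut this product at its low-pass factors. The piece that acts before the first low-pass factor does not contain $\mu_1$. Every other piece contains at most $2m$ multiplications and acts on a measure with frequencies $|p|\le\omega$.

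Convolutions do not create frequencies. So if such a piece contains an odd number of factors from $\mu_1$, its output has only frequencies
\begin{align*}
|p|\ge p_*-\omega-2mL>\omega,
\end{align*}
by \eqref{gap}. This output is annihilated by the next low-pass factor, or by taking the total mass. Hence every nonzero term contains an even number of factors from $\mu_1$, and $p^+=p^-$. The theorem now follows from \eqref{reduce}.
\end{proof}

\end{document}
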